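\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\A}{A^{*}}
\newcommand{\F}{\mathsf{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lt}[1]{\|#1\|_{L^2}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs for Streaming and Offline Learning of\\ Non-Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recovery of $\A$ from one trajectory of $X_{\tau+1}=\phi(\A X_\tau)+\eta_\tau$, where the link $\phi$ is known and expansive. Jain, Kowshik, Nagaraj and Netrapalli proved that SGD with Reverse Experience Replay (SGD-RER) solves this problem in one pass, with a leading error term free of the mixing time. We give a short, self-contained proof of their theorem, based on the fact that a pass through a buffer is one mini-batch step with slightly perturbed labels. The proof also a) removes a factor $\log T$ from the leading term, b) gives an explicit lower order term that decays faster in $T$, and c) allows any processing order inside the buffers, so that $O(d^2)$ memory suffices. We include a short proof of their offline theorem on learning without mixing.
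\end{abstract}

\section{Introduction}

A basic model of a non-linear dynamical system (NLDS) is
\begin{equation}\label{eq:model}
X_{\tau+1}=\phi(\A X_\tau)+\eta_\tau ,
\end{equation}
with states in $\mathbb{R}^d$, i.i.d.\ noise, and an increasing link $\phi$ applied to each coordinate. One observes $X_0,\dots,X_T$ and wants to estimate $\A$. Thinning the trajectory makes the samples nearly independent, but it multiplies the squared error by the mixing time. Jain, Kowshik, Nagaraj and Netrapalli \cite{JKNN} showed that this loss is avoidable, both offline and with a streaming algorithm.

Our main subject is their streaming guarantee \cite[Theorem 3]{JKNN}, whose proof takes up most of that paper. The proof writes the error as a sum of noise vectors multiplied by long products of random matrices. These matrices depend on the iterates, and hence on the noise. The cross terms in the squared error therefore do not vanish, and they are controlled by resampling individual noise vectors and proving that the algorithm is stable under resampling.

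We avoid the random products altogether. Under the step size condition of \cite{JKNN}, the iterate moves little during one buffer. We can thus evaluate all gradients of the buffer at its initial iterate, which is determined before the buffer's noise is drawn. What remains is a linear recursion with a \emph{deterministic} matrix, driven by martingale differences and a small remainder.

\paragraph{Our Contributions.}
\begin{enumerate}
\item We prove the streaming theorem, with its lower order terms and its version for intermediate times, from four short lemmas (Theorem~\ref{thm:stream} and Corollary~\ref{cor:source}). Table~\ref{tab} shows what they replace.
\item The bound is stronger and the conditions are weaker. The factor $\log T$ disappears, $d/\lambda_{\min}(G)$ becomes $\Tr(G^{-1})$ for the stationary second moment matrix $G$, and neither the reverse order nor a buffer size growing with $d$ is needed.
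\item We reprove the offline guarantee \cite[Theorem 1]{JKNN} (Theorem~\ref{thm:offline}). Here the simplification is confined to one step, the lower bound on the empirical second moment matrix.
\end{enumerate}
We do not revisit the heavy-tailed variant or the ReLU lower bound of \cite{JKNN}.

\begin{table}[t]
\centering\small
\begin{tabular}{|p{0.2\textwidth}|p{0.38\textwidth}|p{0.32\textwidth}|}
\hline
\textbf{Task} & \textbf{Proof in \cite{JKNN}} & \textbf{This paper}\\ \hline
Large states and mixing & Independent copies of the buffers, coupled iterates, families of good events & One projected chain (Lemmas~\ref{lem:tail} and~\ref{lem:mix})\\ \hline
Dependence of iterates on noise & Noise resampling, algorithmic stability, three cross term estimates & A triangle inequality (Lemma~\ref{lem:buffer})\\ \hline
Contraction & Paley--Zygmund bounds and nets for random matrix products & A scalar recursion (Lemma~\ref{lem:moment})\\ \hline
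Averaging & Bias and variance of last and averaged iterates & A geometric series in a fixed matrix\\ \hline
\end{tabular}
\caption{Ingredients of the two proofs of the streaming theorem.}\label{tab}
\end{table}

\paragraph{Related Works.}
Offline guarantees for \eqref{eq:model} with a mixing time factor appear in \cite{SO,FSR}, and \cite{ZT} gives a general offline theory in which mixing affects only the burn-in. SGD-RER was first analyzed for linear systems in \cite{JKNNlin}. An online Newton-type method with asymptotic guarantees is studied in \cite{ZZ}. We know of no earlier proof of \cite[Theorem 3]{JKNN} other than the original one.

The closest general results concern stochastic approximation with Markovian data. For linear updates, \cite{MPWB,DMNS} bound the error of the averaged iterate. For non-linear updates, see \cite{LKM,HZCX,KS}. In particular, \cite{HZCX} proves higher moment bounds and shows that the bias is of the order of the step size, which agrees with our lower order term. That work assumes uniform ergodicity and three derivatives, neither of which is available here. The replay method of \cite{NLP} pays a mixing time factor when it uses all samples. The regression bounds of \cite{SZZ} require covariates that are centered given the past, which fails for \eqref{eq:model}.

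Our tools are classical, and the contribution is the reduction that makes them suffice. Linearizing and then averaging is due to Polyak and Juditsky \cite{PJ}. Controlling the linearization by a fourth moment is from Bach and Moulines \cite{BM}; see \cite{GWW} for mini-batches and dependent streams. Viewing a pass through the data as one perturbed gradient step is standard for incremental methods \cite{BT}, and freezing the iterate over a mixing time is used in \cite{BRS,SY}. Lemma~\ref{lem:tail} uses the Gaussian linearization of a squared norm, as in \cite{HKZ}. Offline, we use the method of mixtures \cite{PLS,APS} and a one-sided exponential bound in the spirit of \cite{Z,tutorial}, which we derive by the Fourier symmetrization familiar from concentration function estimates \cite{Esseen}.

\section{Problem Statement}

In \eqref{eq:model}, $\phi(0)=0$, and the $\eta_\tau$ are i.i.d., independent of $X_0$, with mean $0$ and covariance $\sigma^2I$, $\sigma>0$. We take $T\ge2$ and write $\hat G=\frac1T\sum_{\tau<T}X_\tau X_\tau^\top$. For a stationary trajectory, we put $G=\E X_\tau X_\tau^\top$ and $\lambda=\lambda_{\min}(G)\ge\sigma^2$.

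The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\Lt{Y}=(\E\|Y\|^2)^{1/2}$. Constants $C$ depend only on the parameter $C_\eta$ below and may change from line to line.

\subsection{Assumptions}
These are the assumptions of \cite{JKNN}. Each theorem lists the ones it needs.

\begin{assumption}[Expansive Lipschitz Link]\label{as:link}
There is $\zeta>0$ with $\zeta\le\frac{\phi(x)-\phi(y)}{x-y}\le1$ for all $x\ne y$.
\end{assumption}
\begin{assumption}[Smooth Link]\label{as:smooth}
$\phi\in C^2$ and $L:=\sup|\phi''|<\infty$.
\end{assumption}
\begin{assumption}[Sub-Gaussian Noise]\label{as:noise}
$\E e^{\ip{y}{\eta_\tau}}\le e^{v\|y\|^2/2}$ for all $y$, where $v=C_\eta\sigma^2$.
\end{assumption}
\begin{assumption}[Regularity]\label{as:reg}
Any two trajectories driven by the same noise values satisfy $\|X_k-X_k'\|\le C_\rho\rho^k\|X_0-X_0'\|$ for all $k\ge0$. Here $\rho\ge1$ is allowed.
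\end{assumption}
\begin{assumption}[Contraction]\label{as:norm}
$\|\A\|=\rho<1$.
\end{assumption}

Necessarily $C_\eta,C_\rho\ge1$. We will use that a scalar $\xi$ with variance proxy $v$ satisfies $\Pb(\xi^2>2v\ell)\le2e^{-\ell}$, and hence $\E\xi^4\le16v^2$.

\section{Offline Learning without Mixing}

The Quasi Newton method of \cite{JKNN}, with their step size $1/4$, starts at $A^{(0)}=0$ and iterates
\[
A^{(l+1)}=A^{(l)}-\frac1{2T}\sum_{\tau<T}\big(\phi(A^{(l)}X_\tau)-X_{\tau+1}\big)X_\tau^\top\hat G^{-1}.
\]
It returns $0$ if $\hat G$ is singular.

\begin{theorem}[Offline Guarantee]\label{thm:offline}
Let Assumptions~\ref{as:link}, \ref{as:noise} and~\ref{as:reg} hold, with $X_0=0$. Fix $\delta\in(0,\frac12)$ and put $R^*=C_\rho^2\,dv\,(\sum_{k=0}^{T-1}\rho^k)^2\log\frac{4Td}\delta$. Suppose
\[
T\ge C\Big(d\log\frac{R^*}{\sigma^2}+\log\frac1\delta\Big),\qquad
m\ge\frac{10}\zeta\log\frac{\|\A\|_\F^2\,TR^*}{\sigma^2d^2}.
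\]
With probability at least $1-\delta$, we have $\lambda_{\min}(\hat G)\ge\sigma^2/2$ and
\[
\|A^{(m)}-\A\|_\F^2\le\frac{C\sigma^2}{T\zeta^2\lambda_{\min}(\hat G)}\Big[d^2\log\Big(1+\frac{R^*}{\sigma^2}\Big)+d\log\frac{2d}\delta\Big].
\]
\end{theorem}

We index Assumption~\ref{as:reg} and start the sum in $R^*$ as the proofs in \cite{JKNN} do. The theorem printed there omits the term $k=0$, which is needed when $\rho$ is near $0$. The proof is in Appendix~\ref{app:offline}.

\section{Streaming Learning with SGD-RER}

Fix positive integers $B$ (buffer size) and $u$ (gap), a threshold $R$, a step size $\gamma$ and an integer burn-in $t_0$. Let $S=B+u$ and $N=T/S$. The algorithm starts from $A=0$ and does the following for $s=0,\dots,N-1$.
\begin{enumerate}
\item If $\|X_\tau\|^2>R$ for some $sS\le\tau<(s+1)S$, it \emph{aborts}, and outputs $0$ from then on.
\item Otherwise it visits each $\tau\in I_s:=\{sS+u,\dots,(s+1)S-1\}$ once, updating
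\[
A\leftarrow A-2\gamma\big(\phi(AX_\tau)-X_{\tau+1}\big)X_\tau^\top .
\]
\end{enumerate}
Let $A_s$ be the iterate after $s$ buffers. The output after $t>t_0$ buffers is $\hat A_{t_0,t}=\frac1{t-t_0}\sum_{s=t_0+1}^tA_s$. SGD-RER visits $I_s$ in decreasing order. We allow any orders fixed in advance.

\begin{theorem}[Streaming Guarantee]\label{thm:stream}
Let Assumptions~\ref{as:link}, \ref{as:smooth}, \ref{as:noise} and~\ref{as:norm} hold, let the trajectory be stationary, and suppose
\begin{equation}\label{eq:cond}
R\ge\frac{16\,dv\log T}{1-\rho},\qquad\rho^u\le\frac1T,\qquad\gamma\le\frac\zeta{4BR},\qquad t_0\ge\frac{32\log T}{\zeta\gamma B\lambda}.
\end{equation}
Then for every $t$ with $t_0<t\le N$,
\begin{equation}\label{eq:main}
\E\|\hat A_{t_0,t}-\A\|_\F^2\le\Big(\frac t{t-t_0}\Big)^2\left[\frac{12\,d\sigma^2\Tr(G^{-1})}{\zeta^2\,tB}+\frac{C\,dB^2R^4(1+L^2R)}{\zeta^4\lambda^2}\,\gamma^2\right].
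\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:stream}. We now specialize to the parameters of \cite[Theorem 3]{JKNN}.

\begin{corollary}\label{cor:source}
Under the same assumptions on the system, let $\alpha=100$, $R=\frac{16(\alpha+2)dv\log T}{1-\rho}$, $u\ge\frac{2\alpha\log T}{\log(1/\rho)}$ and $B\ge10u$. Let $\gamma=cT^{-13/14}\le\frac\zeta{4BR(1+\zeta)}$ with $c>0$, and let $\frac{32\log T}{\zeta\gamma B\lambda}\le t_0<N/2$. Then
\[
\E\|\hat A_{t_0,N}-\A\|_\F^2\le\frac{53\,d^2\sigma^2}{T\lambda\zeta^2}+\frac{CB^2R^{13/2}(1+L^2R)}{\zeta^4\lambda^3}\,\gamma^{7/2}T^2 .
\]
\end{corollary}
\begin{proof}
The conditions \eqref{eq:cond} hold. For the first term of \eqref{eq:main}, use $N/(N-t_0)\le2$, $NB\ge10T/11$ and $\Tr(G^{-1})\le d/\lambda$. For the second, Lemma~\ref{lem:tail} gives $d\lambda\le\Tr G\le R$. Hence $\gamma RT\ge\gamma\zeta\lambda Bt_0\ge1$, and $\gamma^2\le\gamma^2(\gamma RT)^{3/2}\le R^{3/2}\gamma^{7/2}T^2$.
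\end{proof}

\begin{remark}
The corollary implies \cite[Theorem 3 and Remark 1]{JKNN}. The bound there has an extra factor $\log T$ in the first term, an unspecified polynomial in the second, and further non-negative terms. It also requires $B\ge C\frac{d}{(1-\rho)(1-\rho^2)}\log\frac d{1-\rho}$. Taking $t\ge(1+c')t_0$ in \eqref{eq:main}, for a constant $c'>0$, gives \cite[Remark 2]{JKNN}. At this step size, the factor $\gamma^2$ in \eqref{eq:main} is of order $T^{-13/7}$, whereas $\gamma^{7/2}T^2$ is of order $T^{-5/4}$.
\end{remark}

\begin{remark}
With the increasing order, both the norm test and the update can be made as the states arrive. The memory is then $O(d^2)$, without the factor of order $(1-\rho)^{-2}$ whose reduction is left open in \cite{JKNN}. The order can still affect the lower order term. The experiments in \cite{JKNN}, which favor the reverse order, use a non-smooth link and a step size outside \eqref{eq:cond}.
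\end{remark}

\section{Proof Sketch}

\paragraph{Quasi Newton Method.}
In the norm defined by $\hat G$, the iteration contracts down to a self-normalized noise term. To bound $\hat G$ from below, we estimate $\E e^{-p(b+\xi)^2/2}$ for scalar noise $\xi$, uniformly in the shift $b$. The dynamics enter only through $b$, so the estimate can be multiplied along the trajectory.

\paragraph{Projected Process.}
For the streaming theorem, we project each state onto the ball of radius $\sqrt R$. This changes nothing unless the algorithm aborts. The projected chain is bounded and contractive, and each noise vector is still independent of the current state. We therefore never condition on a good event.

\paragraph{Linearization and Averaging.}
Let $w_s$ be the error in one row after $s$ buffers, and let $h=2\gamma B$. We show that
\[
w_{s+1}=(I-hH)w_s+h(\xi_s+r_s),
\]
where $H\succeq\zeta G/2$ is deterministic and the $\xi_s$ are martingale differences. After the burn-in, $\E\|w_s\|^4=O(h^2)$, which makes $r_s$ of order $h$ in $L^2$. The average of the $w_s$ is then bounded like an average of the $H^{-1}\xi_s$, plus $O(h)$. The main part of $\xi_s$ is itself an average of $B$ orthogonal terms, which is why no mixing time appears in the leading term.

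\section{Conclusion}
The streaming guarantee of \cite{JKNN} follows from the Polyak--Juditsky argument once a buffer is treated as a single step. It would be interesting to know how much the reverse order can improve the second term of \eqref{eq:main}, since that term governs how long the trajectory must be before the leading rate takes over.

\appendix

\section{Analysis of the Quasi Newton Method}\label{app:offline}

\begin{lemma}\label{lem:shift}
For every unit vector $y$, $b\in\mathbb{R}$ and $p>0$,
\[
\E e^{-p(b+\ip y{\eta_\tau})^2/2}\le\exp\big(-p\sigma^2/2+4p^2v^2\big).
\]
\end{lemma}
\begin{proof}
Let $\xi=\ip y{\eta_\tau}$ have characteristic function $\psi$. Let $\xi'$ be an independent copy and $g$ an independent standard Gaussian. Using $e^{-x^2/2}=\E_ge^{\mathrm{i}gx}$ twice,
\[
\E e^{-p(b+\xi)^2/2}=\E\big[e^{\mathrm{i}\sqrt p\,gb}\psi(\sqrt p\,g)\big]\le\big(\E|\psi(\sqrt p\,g)|^2\big)^{1/2}=\big(\E e^{-p(\xi-\xi')^2/2}\big)^{1/2}.
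\]
We have $\E(\xi-\xi')^2=2\sigma^2$ and $\E(\xi-\xi')^4\le64v^2$. Since $e^{-z}\le1-z+z^2/2$ for $z\ge0$, the last expectation is at most $1-p\sigma^2+8p^2v^2\le e^{-p\sigma^2+8p^2v^2}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:offline}}
Steps 1, 3 and 4 follow \cite{JKNN}, with the self-normalized bound of \cite{APS} proved in place. Step 2 replaces their decomposition of $\hat G$ into drift, noise and cross terms.

\paragraph{Step 1: Upper bound on $\hat G$.}
With probability at least $1-\delta/2$, all coordinates of $\eta_0,\dots,\eta_{T-1}$ have square at most $2v\log(4Td/\delta)$. With zero noise the trajectory stays at $0$. Switching on the noise vectors one at a time and applying Assumption~\ref{as:reg} gives $\|X_\tau\|\le C_\rho\sum_{k<\tau}\rho^{\tau-1-k}\|\eta_k\|$. On this event, therefore, $\hat G\preceq2R^*I$.

\paragraph{Step 2: Lower bound on $\hat G$.}
Fix a unit vector $y$ and take $p=\sigma^2/(80v^2)$. Applying Lemma~\ref{lem:shift} conditionally to $X_{T-1},\dots,X_1$ in turn gives $\E e^{-pT\,y^\top\hat Gy/2}\le e^{-0.45p\sigma^2(T-1)}$. By Markov's inequality, for $T\ge15$,
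\[
\Pb\big(\|\hat G^{1/2}y\|\le0.8\sigma\big)\le e^{p\sigma^2(0.45-0.13T)}\le e^{-T/(800C_\eta^2)}.
\]
Take a net of the unit sphere with mesh $\sigma/(20\sqrt{R^*})$ and at most $(1+40\sqrt{R^*}/\sigma)^d$ points. Since $R^*\ge2\sigma^2$, the hypothesis on $T$ makes the union bound over the net at most $\delta/4$. Outside this event and that of Step 1, every unit $y$ has $\|\hat G^{1/2}y\|\ge(0.8-\sqrt2/20)\sigma>\sigma/\sqrt2$.

\paragraph{Step 3: The noise term.}
Let $\hat N_i=\frac1T\sum_{\tau<T}\eta_{\tau,i}X_\tau$. Successive conditioning gives $\E\exp(T\ip y{\hat N_i}-\frac{vT}2y^\top\hat Gy)\le1$ for every $y$. Integrating over $y\sim\mathcal N(0,I/(vT\sigma^2))$, we get
\[
\E\Big[\det(I+\hat G/\sigma^2)^{-1/2}\exp\Big(\frac T{2v}\hat N_i^\top(\hat G+\sigma^2I)^{-1}\hat N_i\Big)\Big]\le1 .
\]
Apply Markov's inequality at level $\delta/(4d)$ for each $i$. Step 2 gives $\hat G+\sigma^2I\preceq3\hat G$, and Step 1 bounds the determinant. So, with total failure probability at most $\delta$,
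\begin{equation}\label{eq:selfnorm}
\|\hat G^{-1/2}\hat N_i\|^2\le\frac{3v}T\Big[d\log\Big(1+\frac{2R^*}{\sigma^2}\Big)+2\log\frac{4d}\delta\Big]\quad\text{for all }i.
\end{equation}

\paragraph{Step 4: The iteration.}
Let $z_l$ be $\hat G^{1/2}$ times the $i$-th row of $A^{(l)}-\A$, written as a column. By Assumption~\ref{as:link}, $z_{l+1}=(I-\frac12J_l)z_l+\frac12\hat G^{-1/2}\hat N_i$, where $J_l=\hat G^{-1/2}(\frac1T\sum_\tau c_\tau X_\tau X_\tau^\top)\hat G^{-1/2}$ for some $c_\tau\in[\zeta,1]$. Thus $\zeta I\preceq J_l\preceq I$, and $\|z_m\|\le e^{-\zeta m/2}\|z_0\|+\zeta^{-1}\|\hat G^{-1/2}\hat N_i\|$. Squaring and summing over rows,
\[
\lambda_{\min}(\hat G)\|A^{(m)}-\A\|_\F^2\le4R^*e^{-\zeta m}\|\A\|_\F^2+\frac2{\zeta^2}\sum_i\|\hat G^{-1/2}\hat N_i\|^2 .
\]
The choice of $m$ makes the first term at most $4\sigma^2d^2/T$, and \eqref{eq:selfnorm} bounds the second. \qed

\section{Analysis of SGD-RER}\label{app:stream}

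The hypotheses of Theorem~\ref{thm:stream} hold throughout. Nothing from Appendix~\ref{app:offline} is used.

\subsection{Tails and Parameter Values}

Let $Z=\sum_{\tau<T}\|X_\tau\|^2\,\mathbf 1\{\|X_\tau\|^2>R\}$. The algorithm can abort only if $Z>R$.

\begin{lemma}\label{lem:tail}
We have $\Tr G\le R$ and $\E Z\le R/T^2$. In particular, the algorithm aborts with probability at most $T^{-2}$.
\end{lemma}
\begin{proof}
Put $q=(1+\rho)/2$ and $p=(1-q)/v$. For $b\in\mathbb{R}^d$ and an independent $g\sim\mathcal N(0,I)$,
\[
\E e^{p\|b+\eta_\tau\|^2/2}=\E e^{\sqrt p\ip g{b+\eta_\tau}}\le\E e^{\sqrt p\ip gb+(1-q)\|g\|^2/2}=q^{-d/2}e^{p\|b\|^2/(2q)} .
\]
Let $Y_\tau$ be the trajectory started at $0$, and let $\Lambda_\tau=\E e^{p\|Y_\tau\|^2/2}$. We have $\|\phi(\A Y_\tau)\|\le q\|Y_\tau\|$, and $q\ge4^{q-1}$ because $q\in[\frac12,1]$. Jensen's inequality then gives $\Lambda_{\tau+1}\le2^{d(1-q)}\Lambda_\tau^q$, so $\Lambda_\tau\le2^d$ by induction.

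Since $\|Y_\tau-X_\tau\|\le\rho^\tau\|X_0\|$, the law of $Y_\tau$ converges to that of $X_0$. Fatou's lemma gives $\E e^{p\|X_0\|^2/2}\le2^d$. By \eqref{eq:cond}, $4\log T/R\le p/(2d)$, and so
\[
\E\,T^{4\|X_0\|^2/R}\le2 .
\]
Jensen's inequality now gives $\E\|X_0\|^2\le R$. As $y\le T^{4(y-1)}$ for $y\ge1$, we also get $\E Z\le2RT^{-3}\le R/T^2$.
\end{proof}

Define
\[
h=2\gamma B,\qquad\kappa=h\zeta\lambda,\qquad\theta=hR/\zeta,\qquad K=R(1+L\sqrt R).
\]
Here $h$ is the step size of a whole buffer, $\kappa$ is its contraction rate, and $\theta$ will be the scale of the squared error of one iterate. From \eqref{eq:cond} and $\sigma^2\le\lambda\le R$,
\begin{equation}\label{eq:par}
\kappa t_0\ge64\log T,\qquad\frac{40}T\le\frac{40}t\le\kappa\le\theta\le\frac12,\qquad\frac RT\le\frac{R\kappa}{40}=\frac{\theta\zeta^2\lambda}{40}\le\frac\lambda{80}.
\end{equation}

\subsection{The Projected Process}

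Let $\Pi$ be the Euclidean projection onto the ball $\{\|x\|^2\le R\}$, and set
\[
x_0=\Pi(X_0),\qquad x_{\tau+1}=\Pi\big(\phi(\A x_\tau)+\eta_\tau\big).
\]
Fix a row index $i$. Let $a$ be the $i$-th row of $\A$, written as a column, so that $\|a\|\le1$. Let $\eps_\tau=\eta_{\tau,i}$, and define
\[
f_\tau(w)=\phi(\ip{a+w}{x_\tau})-\phi(\ip a{x_\tau})-\eps_\tau,\qquad F_\tau(w)=w-2\gamma f_\tau(w)x_\tau .
\]
Put $w_0=-a$, and obtain $w_{s+1}$ from $w_s$ by applying the maps $F_\tau$, $\tau\in I_s$, in the algorithm's order. If there is no abort in the first $t$ buffers, then $x_\tau=X_\tau$ for $\tau<tS$, and $w_s$ is the $i$-th row of $A_s-\A$ for all $s\le t$.

Write $\E_s$ for expectation given $X_0,\eta_0,\dots,\eta_{sS-1}$. These variables determine $w_s$ and $x_{sS}$. Define
\[
G_s=\frac1B\sum_{\tau\in I_s}x_\tau x_\tau^\top,\qquad
H_s=\frac1B\sum_{\tau\in I_s}\phi'(\ip a{x_\tau})x_\tau x_\tau^\top,\qquad
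n_s=\frac1B\sum_{\tau\in I_s}\eps_\tau x_\tau,
\]
and let $H=\E H_0$. Then $\zeta G_s\preceq H_s\preceq G_s\preceq RI$. The $\eps_\tau x_\tau$ are martingale differences, so
\begin{equation}\label{eq:noise}
\E_sn_s=0,\qquad\E_s\,n_sn_s^\top=\frac{\sigma^2}B\,\E_sG_s .
\end{equation}

\begin{lemma}\label{lem:mix}
Almost surely, $\frac12G\preceq\E_sG_s\preceq\frac32G$ and $\|\E_sH_s-H\|\le4K/T$. In particular, $H\succeq\frac\zeta2G$.
\end{lemma}
\begin{proof}
The map $\Pi$ is $1$-Lipschitz. Hence two copies of the projected chain, started anywhere in the ball and driven by the same noise, stay within $2\sqrt R\rho^u\le2\sqrt R/T$ of each other from step $u$ on. On the ball, the maps $x\mapsto xx^\top$ and $x\mapsto\phi'(\ip ax)xx^\top$ have Lipschitz constants at most $2\sqrt R$ and $2\sqrt R+LR$. Use the Markov property to compare a start at $x_{sS}$ with a start at an independent copy of $x_0$. This gives
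\[
\|\E_sG_s-\E G_0\|\le4R/T,\qquad\|\E_sH_s-H\|\le4K/T .
\]
For $\tau<T$, the matrix $x_\tau x_\tau^\top-X_\tau X_\tau^\top$ vanishes if $Z=0$. Otherwise its norm is at most $\max(R,\|X_\tau\|^2)\le Z$. So $\|\E G_0-G\|\le\E Z\le R/T$, and $\|\E_sG_s-G\|\le5R/T\le\lambda/2$ by \eqref{eq:par}.
\end{proof}

\subsection{One Buffer as One Step}

Put $Q_s=w_s^\top G_sw_s$, $\bar\eps_s=(\frac1B\sum_{\tau\in I_s}\eps_\tau^2)^{1/2}$ and $D_s=\sqrt{Q_s}+\bar\eps_s$. The next lemma is deterministic. It is the only place where we look at the iterates inside a buffer.

\begin{lemma}\label{lem:buffer}
We have $\|w_{s+1}-w_s\|\le h\sqrt R\,D_s$, and
\begin{equation}\label{eq:buffer}
w_{s+1}=w_s-\frac hB\sum_{\tau\in I_s}\big(f_\tau(w_s)+\delta_\tau\big)x_\tau\qquad\text{with }|\delta_\tau|\le hRD_s .
\end{equation}
\end{lemma}
\begin{proof}
For any $z$ and $w$, we have $F_\tau(z)-F_\tau(w)=(I-2\gamma c\,x_\tau x_\tau^\top)(z-w)$ for some $c\in[\zeta,1]$. Since $2\gamma R\le1$, the map $F_\tau$ is $1$-Lipschitz. Hence
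\[
\|F_\tau(z)-w_s\|\le\|z-w_s\|+2\gamma\sqrt R\,|f_\tau(w_s)| .
\]
Also $|f_\tau(w_s)|\le|\ip{w_s}{x_\tau}|+|\eps_\tau|$, so $\sum_{\tau\in I_s}|f_\tau(w_s)|\le BD_s$ by Cauchy--Schwarz. Every iterate in the buffer, including the last, is therefore within $h\sqrt RD_s$ of $w_s$. Let $z_\tau$ be the iterate to which $F_\tau$ is applied, and set $\delta_\tau=f_\tau(z_\tau)-f_\tau(w_s)$. Then \eqref{eq:buffer} holds, because $f_\tau$ is $\sqrt R$-Lipschitz.
\end{proof}

\subsection{Fourth Moment of the Last Iterate}

\begin{lemma}\label{lem:moment}
For $t_0/2\le s\le N$, we have $\E\|w_s\|^4\le C\theta^2$.
\end{lemma}
\begin{proof}
Let $V_s=\|w_s\|^2$, and consider any $0\le s<N$. Expansivity gives
\[
f_\tau(w_s)\ip{w_s}{x_\tau}\ge\zeta\ip{w_s}{x_\tau}^2-\eps_\tau\ip{w_s}{x_\tau}.
\]
Expanding $\|w_s+(w_{s+1}-w_s)\|^2$ with Lemma~\ref{lem:buffer}, we get
\[
V_{s+1}\le V_s-2h\zeta Q_s+2h\ip{w_s}{n_s}+2h^2RD_s\sqrt{Q_s}+h^2RD_s^2 .
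\]
The last two terms total at most $3h^2RD_s^2$. Since $D_s^2\le\frac76Q_s+7\bar\eps_s^2$ and $hR\le\zeta/2$,
\[
0\le V_{s+1}\le V_s+\Delta,\qquad\Delta:=-\tfrac14h\zeta Q_s+2h\ip{w_s}{n_s}+21h^2R\,\bar\eps_s^2 .
\]
We have $h^2R\sigma^2\le\kappa\theta$, $h\zeta Q_s\le V_s$, $\E_s\bar\eps_s^2=\sigma^2$ and $\E_s\bar\eps_s^4\le16v^2$. Together with \eqref{eq:noise} and $(x+y+z)^2\le3(x^2+y^2+z^2)$, these give
\begin{align*}
\E_s\Delta&\le-\tfrac14h\zeta\,\E_sQ_s+21\kappa\theta,\\
\E_s\Delta^2&\le\tfrac14h\zeta V_s\,\E_sQ_s+12\kappa\theta V_s+C\kappa^2\theta^2 .
\end{align*}
By Lemma~\ref{lem:mix}, $h\zeta\,\E_sQ_s\ge\kappa V_s/2$. Therefore
\[
\E_sV_{s+1}^2\le\E_s(V_s+\Delta)^2\le\Big(1-\frac\kappa8\Big)V_s^2+54\kappa\theta V_s+C\kappa^2\theta^2\le\Big(1-\frac\kappa{16}\Big)V_s^2+C\kappa\theta^2,
\]
where the last step uses $54\theta V_s\le V_s^2/16+C\theta^2$. Since $V_0\le1$, it follows that $\E V_s^2\le e^{-\kappa s/16}+C\theta^2$. For $s\ge t_0/2$, the first term is at most $T^{-2}\le\theta^2$ by \eqref{eq:par}.
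\end{proof}

\subsection{Proof of Theorem~\ref{thm:stream}}

\paragraph{Step 1: Linearization.}
By Taylor's theorem, $f_\tau(w_s)=\phi'(\ip a{x_\tau})\ip{w_s}{x_\tau}-\eps_\tau+\omega_\tau$ with $|\omega_\tau|\le\frac12LR\|w_s\|^2$. Put $M=I-hH$. Then \eqref{eq:buffer} becomes
\begin{equation}\label{eq:linear}
w_{s+1}=Mw_s+h(\xi_s+r_s),
\end{equation}
where
\[
\xi_s=n_s+(\E_sH_s-H_s)w_s,\qquad r_s=(H-\E_sH_s)w_s-\frac1B\sum_{\tau\in I_s}(\omega_\tau+\delta_\tau)x_\tau .
\]
The $\xi_s$ are martingale differences: $\E_s\xi_s=0$, and $\xi_s$ is determined by $X_0,\eta_0,\dots,\eta_{(s+1)S-1}$.

\paragraph{Step 2: Size of the two inputs.}
Let $s\ge s_0:=\lceil t_0/2\rceil$. Lemma~\ref{lem:moment} gives $\Lt{w_s}\le C\sqrt\theta$, and hence $\Lt{D_s}\le\sqrt R\Lt{w_s}+\sigma\le C\sqrt R$. By Lemmas~\ref{lem:mix}--\ref{lem:moment}, and since $1/T\le\theta$ and $hR\le\theta$,
\[
\Lt{r_s}\le\frac{4K}T\Lt{w_s}+\frac12LR^{3/2}\big(\E\|w_s\|^4\big)^{1/2}+hR^{3/2}\Lt{D_s}\le CK\theta .
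\]
Lemma~\ref{lem:mix} also gives $\E G_s\preceq3H/\zeta$ and $H^{-1}\preceq2G^{-1}/\zeta$. So, by \eqref{eq:noise},
\[
\E\|H^{-1}n_s\|^2=\frac{\sigma^2}B\Tr\big(H^{-1}(\E G_s)H^{-1}\big)\le\frac{3\sigma^2}{\zeta B}\Tr(H^{-1})\le\frac{6\sigma^2\Tr(G^{-1})}{\zeta^2B}=:\Sigma^2 .
\]
Since $\|H^{-1}\|\le2/(\zeta\lambda)$ and $\|\E_sH_s-H_s\|\le R\le K$, we conclude that
\begin{equation}\label{eq:inputs}
\Lt{H^{-1}\xi_s}\le\Sigma+\frac{CK\sqrt\theta}{\zeta\lambda},\qquad\Lt{H^{-1}r_s}\le\frac{CK\theta}{\zeta\lambda}.
\end{equation}

\paragraph{Step 3: Averaging.}
Solve \eqref{eq:linear} from time $s_0$ and sum over the tail:
\[
\sum_{k=t_0+1}^tw_k=\sum_{k=t_0+1}^tM^{k-s_0}w_{s_0}+\sum_{s=s_0}^{t-1}W_sH^{-1}(\xi_s+r_s),\qquad W_s=hH\!\!\sum_{k=\max(s,t_0)+1}^t\!\!M^{k-1-s}.
\]
We have $0\preceq M\preceq(1-\kappa/2)I$. Each $W_s$ is deterministic and consists of some of the terms of the series $\sum_{j\ge0}hHM^j=I$. These terms are positive semidefinite, so $\|W_s\|\le1$. For $k>t_0$, \eqref{eq:par} gives $\|M^{k-s_0}\|\le e^{-\kappa t_0/4}\le\theta$.

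The vectors $W_sH^{-1}\xi_s$ are orthogonal in $L^2$. Using this, the triangle inequality for the other terms, and \eqref{eq:inputs}, we obtain
\[
\Big\|\sum_{k=t_0+1}^tw_k\Big\|_{L^2}\le Ct\theta+\sqrt t\Big(\Sigma+\frac{CK\sqrt\theta}{\zeta\lambda}\Big)+\frac{CtK\theta}{\zeta\lambda}\le\sqrt t\,\Sigma+\frac{CtK\theta}{\zeta\lambda}.
\]
The last step uses $t\theta\ge1$ and $K\ge\zeta\lambda$.

Square this bound, divide by $(t-t_0)^2$, and sum over the $d$ rows. This bounds the expected squared error on the event that there is no abort in the first $t$ buffers. After an abort the squared error is $\|\A\|_\F^2\le d$, which by Lemma~\ref{lem:tail} contributes at most $d/T^2\le d\theta^2$. Hence
\[
\E\|\hat A_{t_0,t}-\A\|_\F^2\le\Big(\frac t{t-t_0}\Big)^2\left[\frac{2d\,\Sigma^2}t+\frac{CdK^2\theta^2}{\zeta^2\lambda^2}\right].
\]
Substituting the values of $\Sigma$, $K$ and $\theta$ gives \eqref{eq:main}. \qed

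\end{document}
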